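\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\POR}{\mathcal P_{\rm OR}}
\newcommand{\PRP}{\mathcal P_{\rm RP}}
\newcommand{\tOR}{\hat\theta_{\rm OR}}
\newcommand{\tRP}{\hat\theta_{\rm RP}}
\newcommand{\tDR}{\hat\theta_{\rm DR}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bz}{\mathbf z}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bpsi}{\bm\psi}

\title{\bf Nonexistence of Uniformly Consistent Doubly Robust Estimators in High Dimensions, with a Sharp Threshold for Linear Outcome Models}
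\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A doubly robust estimator of a mean under missing at random should be consistent whenever one of two working models is correct. We show that no such estimator need exist when the dimension is proportional to the sample size. Our example has a linear outcome model, a linear model for the inverse response probability, response probabilities in $[1/4,3/4]$, and Gaussian covariates mixed with a fixed fraction of high-leverage units. For any positive $\gamma_1,\gamma_2$ with $\gamma_1+\gamma_2<1/2$, it can be scaled so that the two models separately allow the rates $N^{-\gamma_1}$ and $N^{-\gamma_2}$, while \emph{no estimator is uniformly consistent over their union}. Nonexistence also holds for a logistic response model, with subpolynomial rates under each model.

The threshold $1/2$ is sharp. Suppose that linear regression has rate $N^{-\gamma_1}$ on average over domains, and that an arbitrary response model admits an estimator with rate $N^{-\gamma_2}$, where $\gamma_1,\gamma_2<1/2<\gamma_1+\gamma_2$. If that estimator is a weighting estimator, or the outcome model has standard normal errors, we construct a doubly robust estimator with rate $N^{-(2\gamma_1+2\gamma_2-1)/3}$ up to a logarithm. This exponent cannot be improved in general.
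\end{abstract}

\section{Introduction}

When outcomes are missing at random, a population mean can be estimated from an outcome regression (OR) model or from a response propensity (RP) model. The analyst rarely knows which of the two is correct. With a fixed number of parameters, this ignorance does not affect the rate of convergence, because the augmented inverse probability weighting (AIPW) estimator of Robins, Rotnitzky and Zhao (1994) is root-$N$ consistent under either model. Robins and Rotnitzky (2001) and Frangakis (2019) studied which problems admit such doubly robust estimators. The missing-at-random mean is the standard example of one that does.

Calibration weighting (Deville and S\"arndal, 1992) represents working models by constraints on the weights. Kwon, Kim and Qiu (2025) proposed generalized entropy calibration (GEC) as a general way to impose both models at once. They proved doubly robust inference in fixed dimension for any root-$N$ estimator of the RP parameter, and they measured the cost of extra constraints by a Bregman divergence. They also gave a heuristic extension to sparse high-dimensional models. Under sparsity, rigorous root-$N$ results were obtained by Tan (2020) and, with only the correct model sparse, by Liu, Wang and Wang (2023). These results suggest a general principle: if each model can be used successfully alone, then a suitable method can use both.

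In this paper, we show that the principle is false, and we determine when it holds for linear OR models. Let $\rho_1$ and $\rho_2$ be the errors with which the mean can be estimated under the OR model alone and under the RP model alone.
\begin{enumerate}
\item If $\rho_1\rho_2$ is polynomially larger than $N^{-1/2}$, there may be no uniformly consistent estimator over the union (Corollary \ref{cor:none}). This happens for two linear working models of dimension proportional to $N$, under strict overlap, when a fixed fraction of the units have high leverage. It also happens for a linear OR model with a logistic RP model.
\item If $\rho_1\rho_2$ is polynomially smaller than $N^{-1/2}$, there is a doubly robust estimator with error of order $(N\rho_1^2\rho_2^2\log N)^{1/3}$ (Theorem \ref{thm:upper}). Here $\rho_1$ must be attained by linear regression on average over domains. The RP model is arbitrary, and its estimator may be any weighting estimator, or any estimator at all if the OR errors are standard normal. The exponent is sharp (Corollary \ref{cor:sharp}).
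\end{enumerate}

Earlier negative results are of a different kind. Robins and Ritov (1997) and Zeng et al.\ (2024) showed that a single model can be too large for uniformly consistent estimation. Celentano and Wainwright (2023) showed that AIPW can fail in proportional dimension, and they constructed other estimators that succeed. In our example each model is small enough, and every estimator fails on the union. Our threshold resembles the familiar product-rate condition, whose optimality and refinements were studied by Balakrishnan, Kennedy and Wasserman (2023), Bonvini et al.\ (2024) and Hu and Simchi-Levi (2026). That condition involves errors in nuisance \emph{functions} and concerns root-$N$ estimation. Ours involves errors in the \emph{mean itself} and concerns consistency. We are not aware of a published example in which the mean is uniformly estimable under each of two such regression models but not under their union.

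Section \ref{sec:setup} describes the two models. Section \ref{sec:method} constructs a doubly robust estimator, and Section \ref{sec:properties} gives its rate. Section \ref{sec:high} presents the nonexistence results and lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are collected in the supplementary material (SM) that follows.

\section{Working models and regression estimation}\label{sec:setup}

We observe $2N$ independent copies $(x_i,\delta_i,\delta_iy_i)$ of $(X,\delta,\delta Y)$, where $\delta$ is the response indicator and $\delta\perp Y\mid X$. The target is $\theta=\E(Y)$. Write $Q$ for the law of $X$, and let $\pi(x)=\Pp(\delta=1\mid X=x)$, $m(x)=\E(Y\mid X=x)$ and $e=Y-m(X)$. All laws considered satisfy, almost surely,
\begin{equation}\label{eq:basic}
\tfrac14\le\pi(X)\le\tfrac34,\qquad |m(X)|\le1,\qquad
\E\{\exp(\lambda e)\mid X\}\le\exp(9\lambda^2/2)\quad(\lambda\in\mathbb R).
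\end{equation}

Let $\mathcal Q$ be a class of covariate laws, and let $\mathcal D$ be the set of all pairs $(Q,\pi)$ with $Q\in\mathcal Q$. The OR model $\POR$ consists of the laws with $(Q,\pi)\in\mathcal D$ and
\[
m(x)=\bb(x)^\top\bbeta\quad\text{for some }\bbeta\in\mathbb R^p,
\]
where $\bb$ is a given vector of basis functions. The RP model $\PRP$ consists of the laws for which $(Q,\pi)$ lies in a given subset of $\mathcal D$. It restricts the outcome only through \eqref{eq:basic}. All these objects may depend on $N$.

An estimator $\hat\theta$ \emph{attains the rate} $r_N$ over a model if $\sup\Pp(|\hat\theta-\theta|>r_N)\to0$, where the supremum is over that model. It is \emph{uniformly consistent} if it attains some rate $r_N\to0$. Statements involving $O_p$ or probability tending to one are likewise uniform. The letters $c$ and $C$ denote positive absolute constants.

Split the sample into halves $S_1$ and $S_2$ of size $N$, and write $\bb_i=\bb(x_i)$. The regression estimator is
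\begin{equation}\label{eq:reg}
\tOR=\frac1N\sum_{i\in S_2}\bb_i^\top\hat\bbeta,\qquad
\hat\bbeta=\bM^{-1}\sum_{i\in S_1}\delta_i\bb_iy_i,\qquad
\bM=\sum_{i\in S_1}\delta_i\bb_i\bb_i^\top .
\end{equation}
Define the leverage $\ell(x)=\bb(x)^\top\bM^{-1}\bb(x)$ and
\[
\Lambda=\frac1{N^2}\Big\{\Big(\sum_{i\in S_2}\bb_i\Big)^\top\bM^{-1}\Big(\sum_{i\in S_2}\bb_i\Big)+\sum_{i\in S_2}\ell(x_i)\Big\}.
\]
If $\bM$ is singular, set $\hat\bbeta=\mathbf 0$ and $\ell=\Lambda=\infty$.

The quantity $\Lambda$ measures the accuracy of regression for domains. For errors of unit variance, the conditional variance of $N^{-1}\sum_{i\in D}\bb_i^\top\hat\bbeta$, averaged over all $D\subset S_2$, equals $\Lambda/4$. Under $\POR$, given all $(x_i,\delta_i)$, the estimator $\tOR$ has mean $N^{-1}\sum_{i\in S_2}m(x_i)$ and variance at most $9\Lambda$ whenever $\bM$ is nonsingular.

\section{Trimmed difference estimation}\label{sec:method}

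Let $\tRP$ be an estimator designed for the RP model and based on $N$ observations. We call it a \emph{weighting estimator} if $\tRP=N^{-1}\sum_i\delta_i\omega_iy_i$, with weights that depend only on the covariates and response indicators. Let $\rho_2$ be its rate over $\PRP$, and put
\[
\varepsilon_N=\sup_{\PRP}\Pp(|\tRP-\theta|>\rho_2)+\frac1{N\rho_2^2}.
\]

As in cross-fitted AIPW (Newey and Robins, 2018), we apply $\tRP$ to regression residuals. We first remove the units whose predictions are too noisy. For $t\ge1$, let
\[
h(x)=\mathbf 1\{\ell(x)\le t\},\qquad L=2+6\sqrt{t\log N},
\]
and let $\tilde m(x)$ be $h(x)\bb(x)^\top\hat\bbeta$ clipped to $[-(L-1),L-1]$. Define
\begin{equation}\label{eq:T}
T=\frac1N\sum_{i\in S_2}\tilde m(x_i)+L\,\tRP(R),\qquad
R_i=\frac{h(x_i)y_i-\tilde m(x_i)}{L},
\end{equation}
where $\tRP(R)$ is computed on $S_2$ with $R_i$ in place of $y_i$.

Nothing is assumed about $\tRP$ when the RP model is wrong, so $T$ needs a check. Let $T^*$ be \eqref{eq:T} recomputed after replacing all outcomes, in both halves, by independent $N(0,1)$ variables. The correct answer for these artificial data is zero. The proposed estimator is
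\begin{equation}\label{eq:DR}
\tDR=\begin{cases}
T,&\text{if }\Pp\{|T^*|>2L\rho_2\mid (x_i,\delta_i)_{i\le2N}\}\le\varepsilon_N^{1/2},\\
\tOR,&\text{otherwise.}
\end{cases}
\end{equation}
The conditional probability involves no unknown quantity.

\section{Statistical properties}\label{sec:properties}

Each of the following conditions concerns one model alone.

\begin{condition}\label{con:OR}
$\Pp(\Lambda\le\rho_1^2)\to1$ uniformly over $\mathcal D$, where $N\rho_1^2\ge1$.
\end{condition}

\begin{condition}\label{con:RP}
$\tRP$ attains the rate $\rho_2$ over $\PRP$, where $N\rho_2^2\to\infty$.
\end{condition}

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{con:OR} and \ref{con:RP}. Suppose that $\tRP$ is a weighting estimator, or else that $\POR$ is restricted to errors that are $N(0,1)$ given $X$. Let $F_t$ be the fraction of units in $S_2$ with $\ell(x_i)>t$. Then, with probability tending to one uniformly over $\POR\cup\PRP$,
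\begin{equation}\label{eq:upper}
|\tDR-\theta|\le F_t+24\rho_2\sqrt{t\log N}+\rho_1\sqrt{\log N}.
\end{equation}
In particular, if $\Delta=(N\rho_1^2\rho_2^2\log N)^{1/3}\le1$ and $t=N\rho_1^2/\Delta$, then $\tDR$ attains the rate $26\Delta$ over $\POR\cup\PRP$.
\end{theorem}

Under these assumptions, a uniformly consistent doubly robust estimator exists whenever $\rho_1\rho_2\sqrt{N\log N}\to0$. The RP model need not be parametric, smooth or sparse.

\begin{remark}\rm
For a weighting estimator, the check in \eqref{eq:DR} has a geometric meaning. Without clipping, $NT^*$ is conditionally normal with variance
\[
\sum_{i\in S_2}\delta_i\omega_i^2h(x_i)+\bm\xi^\top\bM^{-1}\bm\xi,\qquad
\bm\xi=\sum_{i\in S_2}(\delta_i\omega_i-1)h(x_i)\bb_i .
\]
The second term is the least sum of squared weights on the respondents in $S_1$ that cancels the imbalance $\bm\xi$. It is the Bregman cost, for the squared entropy, of adding the OR constraints to the RP weights. Thus a version of the diagnostic of Kwon, Kim and Qiu (2025) helps to decide which estimator is reported.
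\end{remark}

\section{High-dimensional covariates}\label{sec:high}

We now show that the product condition cannot be removed. Let
\[
p=\lfloor N/32\rfloor,\qquad 0<\mu\le10^{-3},\qquad \mu N\to\infty,\qquad V_1,V_2\ge\log^2N .
\]
The covariate is $X=(s,\bb,\ba)\in\{0,1\}\times\mathbb R^p\times\mathbb R^p$. A unit is called \emph{large} if $s=1$ and \emph{regular} otherwise. The class $\mathcal Q$ consists of all laws with $\Pp(s=1)=\mu$ and the following two properties.
\begin{itemize}
\item For regular units, $(\bb,\ba)$ is $N(\mathbf 0,\bI_{2p})$ conditioned on some event of probability at least $1-N^{-2}$. The conditioning allows linear predictors to be bounded.
\item For large units, the law of $(\bb,\ba)$ is arbitrary subject to
\[
\|\bb\|^2\le V_1p,\quad \E(\bb\bb^\top\mid s=1)\preceq V_1\bI,\qquad
\|\ba\|^2\le V_2p,\quad \E(\ba\ba^\top\mid s=1)\preceq V_2\bI .
\]
\end{itemize}
The OR model is $m(X)=\bb^\top\bbeta$. The RP model is
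\begin{equation}\label{eq:RP}
1/\pi(X)=f(\ba^\top\bphi),\qquad |\ba^\top\bphi|\le1/2\ \text{ almost surely},
\end{equation}
with either the \emph{linear link} $f(r)=2+r$ or the \emph{logistic link} $f(r)=1+e^r$. The linear link is the one associated with regression weighting.

The first result shows that each model can be used alone.

\begin{theorem}\label{thm:single}
In this setting the following statements hold.
\begin{enumerate}
\item[(a)] Over $\mathcal D$, $\Lambda=O_p\{(1+\mu V_1)/N\}$ and $\Pp(F_{V_1}=0)\to1$. Hence $(\tOR-\theta)^2=O_p\{(1+\mu V_1)/N\}$ over $\POR$.
\item[(b)] For the linear link, there is a weighting estimator with $(\tRP-\theta)^2=O_p\{(1+\mu V_2)/N\}$ over $\PRP$.
\item[(c)] For the logistic link and any integer $1\le J\le\log N$, there is a weighting estimator with
\[
(\tRP-\theta)^2=O_p\big\{(CJ)^{J+1}(1+\mu V_2^J)/N+(J!)^{-2}\big\}\quad\text{over }\PRP.
\]
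\end{enumerate}
\end{theorem}

The main theorem shows that the union is governed by the product $V_1V_2$.

\begin{theorem}\label{thm:lower}
Take either link. Let $\kappa=\kappa_N\in(0,1/4]$ satisfy
\begin{equation}\label{eq:hard}
\frac{\kappa^2\mu N\log^4N}{V_1V_2}\to0 .
\end{equation}
For all large $N$, there is a prior on $\POR$, with standard normal errors and $\theta\ge\mu\kappa/9$, and a prior on $\PRP$, with $\theta=0$, such that the total variation distance between the two marginal laws of the data tends to zero. Consequently,
\[
\liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{\POR\cup\PRP}\Pp(|\hat\theta-\theta|>\mu\kappa/20)\ge\frac12,
\]
where the infimum is over all estimators, randomized or not.
\end{theorem}

\begin{corollary}[Nonexistence]\label{cor:none}
Let $\mu=10^{-3}$. In both cases below, no estimator is uniformly consistent over $\POR\cup\PRP$.
\begin{enumerate}
\item[(a)] The link is linear, and $V_j=N^{1-2\gamma_j}/\log N$ with $\gamma_1,\gamma_2>0$ and $\gamma_1+\gamma_2<1/2$. Here Conditions \ref{con:OR} and \ref{con:RP} hold with $\rho_j=N^{-\gamma_j}$, and these rates are attained over $\POR$ and $\PRP$, respectively.
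\item[(b)] The link is logistic, $V_1=N\exp(-\sqrt{\log N}/2)$ and $V_2=\exp(\sqrt{\log N})$. Here the rate $\exp(-\sqrt{\log N}/5)$ is attained over each model separately.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
Under either prior of Theorem \ref{thm:lower}, in the setting of Corollary \ref{cor:none} with $\kappa=1/4$, the analyst holds two estimates that differ by a constant. One of them is correct up to a vanishing error, but no test can identify it with asymptotic success probability above $1/2$. No choice of entropy, weight function or calibration constraints can repair this.
\end{remark}

On the other side of the threshold, Theorem \ref{thm:upper} has the best possible exponent.

\begin{corollary}[Sharpness]\label{cor:sharp}
Let $\gamma_1,\gamma_2\in(0,1/2)$ with $\gamma_1+\gamma_2>1/2$, and put $\gamma=(2\gamma_1+2\gamma_2-1)/3$. There are models satisfying the assumptions of Theorem \ref{thm:upper} with $\rho_j=N^{-\gamma_j}$ for which no estimator attains the rate $N^{-\gamma}/(80\log^3N)$ over $\POR\cup\PRP$.
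\end{corollary}

For fixed $\mu$, we also obtain the minimax rate of the example itself. The two variance inflation factors $V_1$ and $V_2$ multiply.

\begin{corollary}\label{cor:product}
Take the linear link, $\mu=10^{-3}$ and $V_1V_2\le N$, and put $r_N=(V_1V_2/N)^{1/2}$. Over $\POR\cup\PRP$, the rate $Cr_N\log N$ is attained, and the rate $cr_N/\log^3N$ is not attained by any estimator.
\end{corollary}

The mechanism is as follows. For a large unit, the data give a weak view of its OR predictor and a weak view of its RP predictor, with signal-to-noise ratios of about $1/V_1$ and $1/V_2$. An estimator that trusts one model needs only one view. We construct two hypotheses that agree on the joint law of $(\delta,\delta Y)$ with either predictor. They differ only in the dependence between the two predictors, and each large unit carries information of order at most $1/(V_1V_2)$ about that dependence, up to logarithms.

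\section{Conclusion}\label{sec:conclusion}

The existence of a doubly robust estimator does not follow from the existence of a good estimator under each model. For linear OR models, under the assumptions of Theorem \ref{thm:upper}, the worst-case boundary lies at $\rho_1\rho_2=N^{-1/2}$ on the polynomial scale.

Our counterexamples use $p$ proportional to $N$ and units of high leverage, and we have not optimized their constants. They do not conflict with results for fixed dimension or sparse models. Three questions remain: the logarithmic factors at the boundary, the sharp rates for the logistic link, and the threshold for nonlinear OR models.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary material}

We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie in
\begin{equation}\label{eq:DS}
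[\sqrt k-\sqrt l-r,\ \sqrt k+\sqrt l+r]
\end{equation}
with probability at least $1-2e^{-r^2/2}$. For each link, fix a function $\Psi:\mathbb R\to[1/4,3/4]$ with three bounded continuous derivatives that equals $1/f$ on $[-1/2,1/2]$. In both cases $\Psi'(0)=-1/4$.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\bar m_h=N^{-1}\sum_{i\in S_2}h(x_i)m(x_i)$. Since $|m|\le1$ and $N\rho_2^2\to\infty$, Chebyshev's inequality gives
\begin{equation}\label{eq:trim}
|\bar m_h-\theta|\le F_t+\rho_2
\end{equation}
with probability tending to one. Let $\mathcal A$ be the event that \eqref{eq:DR} selects $T$. It depends only on the covariates and response indicators. Condition \ref{con:RP} gives $\varepsilon_N\to0$.

\emph{Case 1: the RP model is correct.} Condition on $S_1$. The outcome $R$ has regression function $m_R=(hm-\tilde m)/L$, with $|m_R|\le1$, and error $he/L$. Its law therefore belongs to $\PRP$. Moreover,
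\[
\frac{T-\bar m_h}{L}=\Big\{\tRP(R)-\int m_R\,dQ\Big\}+\Big\{\int m_R\,dQ-\frac1N\sum_{i\in S_2}m_R(x_i)\Big\}.
\]
The second term has mean zero and variance at most $1/N$. Hence
\begin{equation}\label{eq:RPcase}
\Pp(|T-\bar m_h|>2L\rho_2)\le\varepsilon_N .
\end{equation}
The artificial data also follow a law in $\PRP$, with $m=0$. Thus \eqref{eq:RPcase} gives $\Pp(|T^*|>2L\rho_2)\le\varepsilon_N$, and Markov's inequality gives $\Pp(\mathcal A^c)\le\varepsilon_N^{1/2}$. With \eqref{eq:trim}, the error of $\tDR$ is at most $F_t+3L\rho_2$ with probability tending to one.

\emph{Case 2: the OR model is correct.} Condition on all $(x_i,\delta_i)$, with $\Lambda\le\rho_1^2$. If $h(x_i)=1$, then $\bb_i^\top(\hat\bbeta-\bbeta)$ is sub-Gaussian with variance proxy at most $9t$. So, except with probability $2/N$, all these prediction errors for $i\in S_2$ are at most $6\sqrt{t\log N}$ in absolute value, and no clipping occurs. The same holds for the artificial data.

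Suppose first that the errors are standard normal. Couple the artificial outcomes by setting $y_i^*=e_i$. Without clipping, both data sets have the residuals $R_i=h(x_i)\{e_i-\bb_i^\top(\hat\bbeta-\bbeta)\}/L$, so $T-\bar m_h=T^*$. On $\mathcal A$, the conditional probability that $|T-\bar m_h|>2L\rho_2$ is therefore at most $\varepsilon_N^{1/2}+2/N$.

Suppose instead that $\tRP$ is a weighting estimator. Without clipping,
\[
T-\bar m_h=\frac1N\sum_{i\in S_2}h(x_i)\big\{\delta_i\omega_ie_i-(\delta_i\omega_i-1)\bb_i^\top(\hat\bbeta-\bbeta)\big\}=\sum_{i\le2N}c_ie_i ,
\]
where the $c_i$ are fixed by the conditioning. Likewise $T^*=\sum c_iy_i^*$, except with probability $2/N$. On $\mathcal A$, a $N(0,\sum c_i^2)$ variable thus exceeds $2L\rho_2$ in absolute value with probability at most $\varepsilon_N^{1/2}+2/N$. This forces $\sum c_i^2=o(L^2\rho_2^2)$, uniformly. By Chebyshev's inequality, the conditional probability that $|T-\bar m_h|>2L\rho_2$ again tends to zero.

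On $\mathcal A^c$ we report $\tOR$, whose error is at most $\rho_2+\rho_1\sqrt{\log N}$ with probability tending to one. Since $3L\le24\sqrt{t\log N}$, the two cases prove \eqref{eq:upper}.

Finally, $\Lambda\le\rho_1^2$ implies $F_t\le N\rho_1^2/t$. For $t=N\rho_1^2/\Delta\ge1$ we get $F_t\le\Delta$, $\rho_2\sqrt{t\log N}=\Delta$ and $\rho_1\sqrt{\log N}\le\Delta^{3/2}\le\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

\emph{Part (a).} Write $\delta_i=\mathbf 1\{U_i\le\pi(x_i)\}$ with independent uniform $U_i$. All regular units in $S_1$ with $U_i\le1/4$ respond, and there are at least $N/5$ of them with probability tending to one. Up to total variation $1/N$, their vectors $\bb_i$ are independent standard Gaussian. By \eqref{eq:DS}, $\bM\succeq(N/16)\bI$ with probability tending to one.

The definition of $\mathcal Q$ gives $\E(\bb\bb^\top)\preceq(2+\mu V_1)\bI$. Hence
\[
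\E\Big\{\Big\|\sum_{i\in S_2}\bb_i\Big\|^2+\sum_{i\in S_2}\|\bb_i\|^2\Big\}\le(N^2+2Np)(2+\mu V_1),
\]
which proves the bound on $\Lambda$. Also, $\max_i\|\bb_i\|^2\le V_1p$ with probability tending to one, and then $\ell(x_i)\le V_1/2$ for all $i$.

\emph{Parts (b) and (c).} Take $J=1$ for the linear link. Form $J+3$ disjoint blocks of size $n_1=\lfloor N/(J+3)\rfloor$. For $l\le J+2$, let
\[
\bpsi_l=\frac1{(1-\mu)n_1}\sum_{i\in\text{block }l}(1-s_i)\delta_i\ba_i .
\]
Up to total variation $1/N$, we may assume that the regular units in these blocks are exactly Gaussian and respond with probability $\Psi(\ba^\top\bphi)$. By Gaussian integration by parts,
\[
\E\bpsi_l=q(\|\bphi\|^2)\bphi,\qquad \mathrm{Cov}(\bpsi_l)\preceq(CJ/N)\bI,
\]
where $q(w)=\E\Psi'(\sqrt w\,\zeta)$ and $\zeta\sim N(0,1)$.

We estimate the scale factor from a moment equation, as in Chen, Liu and Mukherjee (2024). The restriction in \eqref{eq:RP} forces $\|\bphi\|^2\le C/\log N$. We have $q(0)=-1/4$, and $q'(w)=\E\Psi'''(\sqrt w\,\zeta)/2$ is bounded. So on a fixed interval $[0,w_0]$, $|q|\ge1/8$ and $wq(w)^2$ has derivative at least $1/32$. Choose $\hat w\in[0,w_0]$ so that $\hat wq(\hat w)^2$ is closest to $\bpsi_{J+1}^\top\bpsi_{J+2}$, and set $\hat q=q(\hat w)$. This inner product has mean $\|\bphi\|^2q(\|\bphi\|^2)^2$ and variance at most $CJ^2/N$. Therefore
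\[
\vartheta:=q(\|\bphi\|^2)/\hat q=1+O_p(J/\sqrt N).
\]
Define
\[
\omega(x)=2+\sum_{k=1}^J\frac1{k!}\prod_{l=1}^k\frac{\ba^\top\bpsi_l}{\hat q},\qquad
\tRP=\frac1{n_1}\sum_{i\in\text{block }J+3}\delta_i\omega(x_i)y_i .
\]
This is a weighting estimator.

Condition on $\hat q$, with $|\vartheta-1|\le1$. Then $\E\omega(x)=2+\sum_{k=1}^J(\vartheta\ba^\top\bphi)^k/k!$. This differs from $1/\pi(x)$ by at most $C|\vartheta-1|$ for the linear link, and by at most $C|\vartheta-1|+1/J!$ for the logistic link. These quantities bound the conditional bias.

For the variance, let $H(x)=1+CJ\|\ba\|^2/N$, which bounds the second moment of each factor $\ba^\top\bpsi_l/\hat q$. Let $\omega_l(x)$ be the coefficient of the $l$th factor in $\omega(x)$. Independence and Minkowski's inequality give $\E\omega^2\le CH^J$ and $\E\omega_l^2\le CH^{J-1}$. The norm bound for large units and the chi-squared moments for regular units give
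\[
\int H^k\,dQ\le(CJ)^k(1+\mu V_2^k),\qquad 0\le k\le J .
\]
The variance due to the last block is thus at most $(CJ)^{J+1}(1+\mu V_2^J)/N$. The mean of $\tRP$ given the other blocks is $\int\pi m\omega\,dQ$, which is affine in each $\bpsi_l$. By the Efron--Stein inequality and $\E(\ba\ba^\top)\preceq(2+\mu V_2)\bI$, its variance is at most
\begin{align*}
\frac{CJ}N\sum_{l=1}^J\E\Big\|\int\pi m\,\omega_l\,\ba\,dQ\Big\|^2
&\le\frac{CJ^2}N(2+\mu V_2)\int H^{J-1}dQ\\
&\le\frac{(CJ)^{J+1}(1+\mu V_2^J)}N .
\end{align*}
Chebyshev's inequality completes the proof. \qed

\subsection{An information inequality}

The following lemma is a standard tensorized strong data processing inequality, which goes back to Ahlswede and G\'acs (1976). Hadar et al.\ (2019) used such inequalities to obtain lower bounds for estimating correlations. We include the short proof. Write $I$ for mutual information and $\mathrm{KL}$ for Kullback--Leibler divergence.

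\begin{lemma}\label{lem:sdpi}
Let $(\xi_i,\zeta_i)$, $i\le n$, be independent pairs with $\xi_i\in\{-1,1\}$. Suppose that, for each $i$, the two conditional laws of $\zeta_i$ have $\chi^2$ divergence at most $\eta$ in both directions. If $U$ is independent of $\zeta$ given $\xi$, then $I(U;\zeta)\le\min(\eta,1)\,I(U;\xi)$.
\end{lemma}

\begin{proof}
Let $G_\alpha$ be the law of $\zeta_i$ when $\Pp(\xi_i=1)=\alpha$. Convexity of $1/x$ and Pinsker's inequality give
\[
\mathrm{KL}(G_{\alpha'}\|G_\alpha)\le(\alpha'-\alpha)^2\int\frac{(dG_1-dG_0)^2}{dG_\alpha}
\le\eta(\alpha'-\alpha)^2\le\eta\,\mathrm{KL}\{\mathrm{Ber}(\alpha')\|\mathrm{Ber}(\alpha)\}.
\]
By the chain rule, independence and data processing,
\[
I(U;\zeta)=\sum_iI(U,\zeta_{<i};\zeta_i)\le\sum_iI(U,\xi_{<i};\zeta_i)\le\eta\sum_iI(U,\xi_{<i};\xi_i)=\eta I(U;\xi).
\]
The bound with factor one is ordinary data processing.
\end{proof}

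\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: two laws for a large unit.} Each large unit will have $\ba^\top\bphi=u/2$ and $\bb^\top\bbeta=v/2$ for hidden signs $u,v\in\{-1,1\}$. Write $f(u/2)-1=A_0+A_1u$. Then $(A_0,A_1)$ is $(1,\frac12)$ for the linear link and $(\cosh\frac12,\sinh\frac12)$ for the logistic link. In both cases $A_0\ge2A_1$.

Let $g_w$ be the $N(0,w)$ density. Define two laws of $(u,v,O)$, where $O=(\delta,\delta Y)$, by the following densities divided by $4(1+A_0)$:
\begin{equation}\label{eq:table}
\begin{array}{c|c|c}
 & \delta=1,\ Y=y & \delta=0\\ \hline
\nu_{\rm OR} & g_1(y-v/2) & A_0+A_1u+\kappa A_1v\\
\nu_{\rm RP} & g_1(y-v/2)+\kappa uv\,g_{1/2}(y) & (1+\kappa uv)(A_0+A_1u).
\end{array}
\end{equation}
All entries are positive, because $g_{1/2}(y)/g_1(y-v/2)\le\sqrt2e^{1/4}<2$ and $\kappa\le1/4$. We need four properties.

(i) Under $\nu_{\rm OR}$, the outcome of a respondent is $N(v/2,1)$ given $(u,v)$, and the response probability lies in $[1/4,3/4]$. The implied mean outcome is
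\[
\E(v/2)=\frac{\kappa A_1}{2(1+A_0)}\ge\frac\kappa9 .
\]

(ii) Under $\nu_{\rm RP}$, the response probability is $1/f(u/2)$ and the regression function is $v/\{2(1+\kappa uv)\}$. The probability of $(u,v)$ is proportional to $(1+\kappa uv)f(u/2)$, so the implied mean outcome is zero. The conditional outcome density is at most $2g_1(y-v/2)$. Using a conditionally independent copy $Y'$ of $Y$, we get
\[
\E(e^{\lambda e}\mid u,v)\le\E[\cosh\{\lambda(Y-Y')\}\mid u,v]\le1+4(e^{\lambda^2}-1)\le e^{4\lambda^2}.
\]
Thus \eqref{eq:basic} holds.

(iii) The two rows of \eqref{eq:table} differ by $uv$ times a function of $O$. Hence the two laws have the same marginal for $(u,O)$ and the same marginal for $(v,O)$.

(iv) Given $O$, each row is a function of at most one sign, times a factor in $[1-2\kappa,1+2\kappa]$. Hence, under either law, the conditional distributions of $v$ given $(O,u=1)$ and given $(O,u=-1)$ have $\chi^2$ divergence at most $C\kappa^2$ in both directions.

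\emph{Step 2: the priors.} We place the signs along random directions, in the spirit of the hidden-direction constructions of Diakonikolas, Kane and Stewart (2017). Let $\tau=1/\log N$, $\bbeta=(\tau,\bbeta')$ and $\bphi=(\tau,\bphi')$. Here $\bbeta'$ and $\bphi'$ are independent $N(\mathbf 0,\tau^2\bI_{p-1}/p)$ vectors, conditioned to have norm at most $2\tau$.

For regular units, draw $(\bb,\ba)$ from $N(\mathbf 0,\bI_{2p})$ conditioned on $|\bb^\top\bbeta|\le1/2$ and $|\ba^\top\bphi|\le1/2$. The excluded probability is at most $4\exp(-\log^2N/40)\le N^{-2}$ for large $N$. Under \emph{both} priors, let $Y\sim N(\bb^\top\bbeta,1)$ and $\pi=\Psi(\ba^\top\bphi)$ for these units. Their mean outcome is zero by symmetry.

For large units, draw $(u,v,O)$ from $\nu_{\rm OR}$ under the first prior and from $\nu_{\rm RP}$ under the second. Independently, draw $\bz$ and $\tilde\bz$ from $N(\mathbf 0,\bI_{p-1})$, each conditioned on having squared norm at most $2p$. Set $\bb=(b_0,\bb')$ and $\ba=(a_0,\ba')$, where
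\[
\bb'=\frac{\sqrt{V_1}}8\bz,\quad b_0=\frac{v/2-\bb'^\top\bbeta'}\tau,\qquad
\ba'=\frac{\sqrt{V_2}}8\tilde\bz,\quad a_0=\frac{u/2-\ba'^\top\bphi'}\tau .
\]
Then $\bb^\top\bbeta=v/2$ and $\ba^\top\bphi=u/2$. For given parameters, the signs are therefore functions of $X$. Giving nonrespondents the same outcome law as respondents with the same $X$ defines a missing-at-random law.

Since $V_1\ge\tau^{-2}$,
\[
\|\bb\|^2\le V_1\Big(\frac12+\frac{9\|\bz\|^2}{64}\Big)\le V_1p,\qquad
\|\E(\bb\bb^\top\mid s=1)\|\le V_1\Big(\frac14+\frac1{16}+\frac1{64}\Big)\le V_1 .
\]
The same bounds hold for $\ba$ with $V_2$, so $Q\in\mathcal Q$. By (i) and (ii), the first prior is supported on $\POR$, with standard normal errors and $\theta\ge\mu\kappa/9$. The second is supported on $\PRP$, with $\theta=0$.

To compare the laws of the data, remove the conditioning of the covariates and then that of $\bbeta'$ and $\bphi'$. This changes each law by $o(1)$ in total variation. From now on, these vectors are exactly Gaussian.

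\emph{Step 3: reduction to a mutual information.} Let $n$ be the number of large units, and let $\bm u,\bm v\in\{-1,1\}^n$ collect their signs. The observed data are a function of the following three objects:
\begin{itemize}
\item $Z$: all $s_i$, the covariates of the regular units, and $(\bb_i',\ba_i',O_i)$ for the large units;
\item $D_1$: the values $\tau b_{i0}$ of the large units, and the outcomes of all regular units, including nonrespondents;
\item $D_2$: the values $\tau a_{i0}$ of the large units, and the response indicators of the regular units.
\end{itemize}
Given $Z$, the pairs $(u_i,v_i)$ are independent of each other and of $(\bbeta',\bphi')$, which keep their Gaussian law. Also,
\[
D_1\ -\ \bm v\ -\ \bm u\ -\ D_2
\]
is a Markov chain, whose outer transitions are the same under both priors.

By (iii), the two priors give the same law to $(Z,D_1)$ and the same law to $(Z,D_2)$. Let $P_0$ have these marginals and make $D_1$ and $D_2$ independent given $Z$. Conditionally on $Z$, the divergence of either law from $P_0$ is its mutual information $I(D_1;D_2)$. By Pinsker's inequality, it suffices to show that this information tends to zero under each prior, uniformly over a set of values of $Z$ whose probability tends to one.

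Let $\mathbf B$ and $\mathbf A$ be the matrices with rows $\bb_i'^\top$ and $\ba_i'^\top$ for the large units. Let $\mathbf B_{\rm r}$ and $\mathbf A_{\rm r}$ contain the last $p-1$ coordinates of $\bb_i$ and $\ba_i$ for the regular units. Since $\mu N\to\infty$ and $\mu\le10^{-3}$, \eqref{eq:DS} shows that, with probability tending to one,
\begin{equation}\label{eq:good}
n\le3\mu N,\quad \mathbf B\mathbf B^\top\succeq cV_1N\bI_n,\quad \mathbf A\mathbf A^\top\succeq cV_2N\bI_n,\quad
\|\mathbf B_{\rm r}\|^2+\|\mathbf A_{\rm r}\|^2\le CN .
\end{equation}
Fix such a $Z$ and either prior. All information quantities below are conditional on this value.

\emph{Step 4: the information about $\bm v$.} Given the outcomes of the regular units, $\bbeta'$ is Gaussian, independent of $\bm v$, with covariance
\[
\bm\Sigma=(p\tau^{-2}\bI+\mathbf B_{\rm r}^\top\mathbf B_{\rm r})^{-1}\succeq c\tau^2N^{-1}\bI .
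\]
The remaining part of $D_1$ is $\bm v/2-\mathbf B\bbeta'$, and $\mathbf B\bm\Sigma\mathbf B^\top\succeq\sigma^2\bI_n$ with $\sigma^2=cV_1\tau^2$. Thus $D_1$ can be generated from
\[
W=\bm v/2+N(\mathbf 0,\sigma^2\bI_n)
\]
by drawing the regular outcomes and then adding further Gaussian noise. The two conditional laws of $W_i$ have $\chi^2$ divergence $e^{1/\sigma^2}-1$, and $\min(e^x-1,1)\le2x$. Applying Lemma \ref{lem:sdpi} first to $(\bm v,W)$ and then, by (iv), to $(\bm u,\bm v)$, we obtain
\begin{equation}\label{eq:contract}
I(D_1;D_2)\le I(W;D_2)\le\frac{C}{V_1\tau^2}I(\bm v;D_2)\le\frac{C\kappa^2}{V_1\tau^2}I(\bm u;D_2).
\end{equation}

\emph{Step 5: the information about $\bm u$.} For fixed $\bm u$, let $\mathbf d$ be the minimum-norm solution of $\mathbf A\mathbf d=\bm u/2$. By \eqref{eq:good}, $\|\mathbf d\|^2\le Cn/(V_2N)$.

Put $\bm\chi=\bphi'-\mathbf d$. The large-unit part of $D_2$ equals $-\mathbf A\bm\chi$. So $D_2$ is a fixed function of $\bm\chi\sim N(-\mathbf d,\tau^2\bI/p)$ and of the regular response indicators. Given $\bm\chi$, these indicators are independent, with probabilities $\Psi\{\tau a_{i0}+\ba_i'^\top(\bm\chi+\mathbf d)\}$.

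Compare this joint law with the one obtained by setting $\mathbf d=\mathbf 0$, which does not depend on $\bm u$. Because $\Psi$ is Lipschitz with values in $[1/4,3/4]$, the divergence is at most
\[
\frac{p\|\mathbf d\|^2}{2\tau^2}+C\|\mathbf A_{\rm r}\mathbf d\|^2\le\frac{Cn}{V_2\tau^2}.
\]
Mutual information is at most the average divergence from any fixed reference law. Hence $I(\bm u;D_2)\le Cn/(V_2\tau^2)$. With \eqref{eq:contract} and \eqref{eq:hard},
\[
I(D_1;D_2)\le\frac{C\kappa^2\mu N\log^4N}{V_1V_2}\to0 .
\]

The two marginal laws of the data are therefore at total variation distance $o(1)$. The events $\{|\hat\theta|\le\mu\kappa/20\}$ and $\{\hat\theta\ge\mu\kappa/9-\mu\kappa/20\}$ are disjoint. So the probabilities of an error larger than $\mu\kappa/20$ under the two priors sum to at least $1-o(1)$. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary \ref{cor:none}.} In both cases $V_1V_2/(N\log^4N)\to\infty$, so Theorem \ref{thm:lower} applies with $\kappa=1/4$. In case (a), $(1+\mu V_j)/N=o(N^{-2\gamma_j})$, and Theorem \ref{thm:single}(a,b) gives the stated rates. In case (b), Theorem \ref{thm:single}(a) gives the OR error $O_p\{\exp(-\sqrt{\log N}/4)\}$. For the RP model, use Theorem \ref{thm:single}(c) with $J=\lfloor\sqrt{\log N}/4\rfloor$. Then $V_2^J\le N^{1/4}$, $(CJ)^{J+1}=N^{o(1)}$, and $1/J!\le\exp(-\sqrt{\log N})$ for large $N$.

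\emph{Corollary \ref{cor:sharp}.} Take the linear link, $\mu=N^{-\gamma}/\log^3N$ and $V_j=N^{1-2\gamma_j}/(\mu\log N)$. Theorem \ref{thm:single} gives Conditions \ref{con:OR} and \ref{con:RP} with a weighting estimator. Since $\mu N\log^4N/(V_1V_2)=\log^{-3}N$, Theorem \ref{thm:lower} applies with $\kappa=1/4$.

\emph{Corollary \ref{cor:product}.} For the upper bound, use Theorem \ref{thm:single} and \eqref{eq:upper} with $t=V_1$ and $\rho_j^2=V_j\log N/N$. For the lower bound, use Theorem \ref{thm:lower} with $\kappa=r_N/\log^3N$. \qed

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}\small
\item Ahlswede, R. and G\'acs, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4:925--939.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
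\item Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\item Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Proceedings of FOCS}.
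\item Frangakis, C. (2019). A falsifiability characterization of double robustness through logical operators. \emph{Journal of Causal Inference}, 7.
\item Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. In \emph{Proceedings of STOC}.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Kwon, Y., Kim, J. K. and Qiu, Y. (2025). A general approach for calibration weighting under missing at random. arXiv:2511.04496.
\item Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319.
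\item Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statistica Sinica}, 11:920--936.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.
\item Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Annals of Statistics}, 48:811--837.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
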